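# Flow level convergence and insensitivity without stability for first-in-first-out queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-class queueing networks in which each document keeps one packet in flight. For quasi-reversible queues, Walton showed that a flow level model describes both the finite-time and the stationary behaviour of such networks. We show that the stationary conclusion fails once the mean size of a packet may take two values along its route. We construct single-route networks of first-in-first-out queues whose flow level limit, for non-atomic document sizes of finite mean, is insensitive and stable at every load below capacity. Yet the prelimit networks are transient for every sufficiently large separation of timescales, at loads that can be made an arbitrarily small fraction of capacity. Our bound on the load at which this happens is asymptotically sharp.

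## 1. Introduction

Flow level models [11] replace the packets of a communication network by their stationary throughput. This is justified by a separation of timescales, and the stability of the flow level model is commonly read as the stability of the network. We give an example in which the separation of timescales holds and the flow level model is insensitive and maximally stable, but the network loses almost all of its capacity.

Our starting point is the work of Walton [14, 15]. There, packets cross quasi-reversible queues [9], and service rates and document sizes are both multiplied by a factor $c$. As $c\to\infty$, the network converges on bounded time intervals to the *spinning network*, the store-and-forward model of Bonald and Proutière [4]. Stationary distributions converge too, which gives insensitivity. Walton points out that the convergence argument does not need a product form. We ask how much of the stationary conclusion extends with it.

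Several results show that stability survives the removal of timescale separation for particular controls; see Lin, Shroff and Srikant [10] and Moallemi and Shah [12]. For closed product form networks, Anselmi, D'Auria and Walton [2] interchange the large population and large time limits. In the other direction, open first-in-first-out (FIFO) networks can be unstable below capacity [5, 6, 13], closed priority networks can be inefficient [8], and TCP-like flow control can oscillate [1]. Our example needs a further property. Its closed network must be fully efficient in equilibrium, so that the oscillation which destabilises the open network leaves no trace in the flow level model.

The closest phenomenon we know of is due to Baccelli, Rybko, Shlosman and Vladimirov [3]. They find transient networks of mobile servers whose mean field limit has stationary solutions. We know of no earlier example for flow level limits.

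We borrow two devices. One slow visit to a FIFO queue followed by many quick visits is Bramson's way of holding back a batch [5, 6]. Our bounds on streams of packets are in the style of Cruz [7].

### 1.1 An informal description of the results

For each $H\ge100$ we construct a network with one route and $H+6$ FIFO queues of constant speed. Its bottleneck has capacity $1/3$. It differs from the networks of [15] in one respect: exponential packet sizes have two possible means, according to the stage of the route.

Let $\rho$ be the offered load, and let $\Lambda(n)$ be the stationary throughput with $n$ documents in transfer. Assume that the rescaled document sizes converge, in distribution and in expectation, to a non-atomic law of finite mean. We prove the following.

* The networks converge to a spinning network, and $\Lambda(n)\to1/3$. So the limit has an insensitive stationary distribution for every $\rho<1/3$.
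* If $\rho>(1+42/H)\Lambda(1)$, then the $c$-th network is transient for all large $c$. Here $\Lambda(1)\le2/H$.
* This is sharp as $H\to\infty$, because every such network is positive recurrent for large $c$ when $\rho<\Lambda(1)$.
* For $(1+42/H)\Lambda(1)<\rho<1/3$, the flow level approximation already fails on a time interval polynomial in $c$. For geometric document sizes, the probability that a busy period never ends lies between two negative powers of $c$.

The rate $\Lambda(1)$ is what the network would achieve if only one of its queues could work at a time. Thus an ideal flow level limit guarantees essentially no more than this trivial throughput.

The reason is that the closed network has two regimes. In one, the bottleneck is always busy. In the other, nearly all packets travel round the route in a single batch, which we call a *wave*. Both regimes last for a time exponential in $n$. We tune one queue so that a wave is much easier to destroy than to create. The stationary throughput, and hence the flow level limit, then sees only the first regime. For fixed $c$, however, a wave containing a large multiple of $\log c$ packets survives long enough to be reinforced by new documents, and it then grows for ever.

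### 1.2 Organisation

Section 2 defines the network. Section 3 gives its basic properties and two sample path estimates. Section 4 identifies the flow level limit and proves that it attains capacity. Section 5 constructs waves. Section 6 states and proves the main result, Theorem 6.1.

## 2. Notation and network structure

A route is a sequence of *stages* $k=1,\dots,k^*$, each located at a queue. As in [15], queues may be repeated. Each queue is a single FIFO server of constant speed. At every stage a packet joins the back of the queue with a new, independent, exponentially distributed size. We write $m_k$ for the mean service time at stage $k$, and $W=\sum_k m_k$.

Our network has parameters
$$H\ge100,\qquad 0<\epsilon\le 1/72,\qquad K\ge\max(H,2/\epsilon),\tag{2.1}$$
where $H$ and $K$ are integers. Its queues are as follows.

| queue | $R$ | $D$ | $S$ | $G_1,\dots,G_H$ | $P$ | $M$ | $B$ |
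|---|---|---|---|---|---|---|---|
| speed | $1/3$ | $1$ | $4$ | $2$ | $6$ | $1/(1+\epsilon)$ | $H$ |

The route is
$$R\to D'\to S'\to G_1\to\cdots\to G_H\to P'\to D''\to M\to B\to S''\to P'',$$
where primes distinguish the two stages at each of $D$, $S$ and $P$. We call $G_1,\dots,G_H$ and $M$ *gates*. A packet visits each gate $K+1$ times in succession. On the last $K$ of these visits its mean size is $K^{-2}$. At every other stage its mean size is $1$.

One traversal of the route is a *lap*. The mean work per lap is $3$ at $R$, $2$ at $D$, $(1+1/K)/2$ at each $G_h$, and at most $1+2\epsilon$ at $M$. So $R$ is the bottleneck and the capacity is $1/3$. Summing over all queues gives
$$H/2\le W\le H/2+8.\tag{2.2}$$

## 3. Multi-class queueing networks

### 3.1 Open and closed networks

In the *open* network, documents arrive as a Poisson process and have independent, identically distributed, positive integer sizes. A document of size $x$ is represented by one packet, which enters at $R$, makes $x$ laps and leaves. The state records the ordered contents of the queues and the residual document sizes. It is a countable Markov chain, and the empty state is accessible from every state.

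In the *closed* network, $n$ packets circulate for ever. Its state records the sequence of stages in each queue.

**Lemma 3.1.** *The closed network is irreducible, and its packets pass each stage in a fixed cyclic order.*

*Proof.* Packets leave each stage in the order in which they enter it. This gives the second claim.

A transition out of a state is specified by a non-empty queue. So is a transition into it: return the last packet of that queue to the front of the queue of its previous stage. Hence the uniform distribution would be invariant if all transition rates were one. Recurrence in a finite chain depends only on the transition graph, so every state is recurrent. From any state, if $R$ completes no service, all packets collect at $R$. So there is only one class. ∎

Let $\Lambda(n)$ be the stationary rate at which the closed network completes laps. Then $\Lambda(1)=1/W$. Some queue is always busy, so $1/W\le\Lambda(n)\le1/3$.

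**Lemma 3.2.** *Consider any single-route network of constant-speed FIFO queues, with document arrival rate $\lambda$ and mean document size $\bar x$. If $\lambda\bar x<1/W$, the open network is positive recurrent.*

*Proof.* Sum the mean service times of all visits that the documents present have yet to complete. Arrivals give this sum drift $\lambda\bar xW<1$, and each busy queue gives it drift $-1$. Foster's criterion applies. ∎

### 3.2 Regular paths

Consider an open or closed network that starts with $n$ packets. In sample path arguments we measure time in units of $n$, and we call $xn$ packets a *mass* $x$.

List the service times at each stage in order of use, taking a residual time for a service in progress. Let $1/n\le\eta\le1/10$. A path with no simultaneous events is *$\eta$-regular on $[0,T]$* if:

**(R1)** At each stage $k$, any consecutive run of mass $x$ among the first $(T+2)n$ service times has total duration between $m_k(x-\eta)$ and $m_k(x+\eta)$.

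**(R2)** Document arrivals and departures in $[0,T]$ have total mass at most $\eta$.

By Chernoff's bound and a union bound, for all large $n$,
$$\mathbb P(\text{(R1) fails})\le e^{-\kappa n},\tag{3.1}$$
where $\kappa>0$ depends only on $\eta$ and $T$. In particular, $\kappa$ does not depend on $\epsilon$ or $K$.

A stream of packets is *$(\lambda,\sigma)$-bounded* on an interval if it carries mass at most $\lambda(t-s)+\sigma$ in every subinterval $(s,t]$. On a regular path, the output of a queue of speed $\phi$ that is not a gate is $(\phi,3\eta)$-bounded. If the queue is busy throughout $(s,t)$, its output in $(s,t]$ is also at least $\phi(t-s)-3\eta$. The upper bound for $R$ shows that (R1) covers every packet reaching a stage by time $T$.

Note that document arrivals and departures alter only the input to $R$.

We regard a gate as having one input stream and one output stream. If the input streams of a queue are $(\lambda_i,\sigma)$-bounded, its *load* is $\sum_i\lambda_iw_i$. Here $w_i$ is the mean service time of a packet in stream $i$, summed over the $K+1$ visits in the case of a gate.

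**Lemma 3.3.** *On an $\eta$-regular path, let a queue other than $R$ hold mass $z$ at time $t_0$. Suppose its inputs are $(\lambda_i,\sigma)$-bounded on $[t_0,t_1]$, with $\lambda_i\le6$, $\sigma\ge\eta$ and load at most $1-\delta$. Then, on the interval*
$$[t_0+C(z+\sigma)/\delta,\ t_1],$$
*the queue holds mass at most $C\sigma/\delta$ and its outputs are $(\lambda_i,C\sigma/\delta)$-bounded. If $z\le\sigma$, this holds on all of $[t_0,t_1]$. The constant $C$ is absolute.*

*Proof.* Suppose the queue holds mass $z_s$ at time $s$ and is busy throughout $(s,t)$. By (R1),
$$t-s\le 2z_s+(1-\delta)(t-s)+C\sigma.$$
So the initial busy period lasts at most $C(z+\sigma)/\delta$, and later ones last at most $C\sigma/\delta$. The content is at most the mass present at the start of the current busy period plus the input since then. The output in $(s,t]$ is at most the content at $s$ plus the input in $(s,t]$. ∎

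The next lemma says that a steady stream slows down any stream with which it shares a FIFO queue.

**Lemma 3.4.** *On an $\eta$-regular path, consider $D$ or $S$, and let $\phi$ be its speed. Let $\sigma\ge\eta$. Suppose that, on $[t_0,t_1]$, one input is $(\lambda,\sigma)$-bounded and the other carries mass at least $\lambda'(t-s)-\sigma$ in every $(s,t]$. Then the output of the first stream is*
$$\Big(\frac{\phi\lambda}{\lambda+\lambda'},\,4\sigma\Big)\text{-bounded}$$
*from the time when the packets present at $t_0$ have left until the time when those present at $t_1$ have left.*

*Proof.* The packets leaving in a subinterval $(s,t]$ are exactly those that arrived in some subinterval of $(t_0,t_1]$, of length $u$ say. Their masses in the two streams satisfy $x\le\lambda u+\sigma$ and $y\ge\lambda'u-\sigma$. Hence
$$x\le\frac{\lambda}{\lambda+\lambda'}(x+y)+\sigma.$$
Finally, $x+y\le\phi(t-s)+3\eta$. ∎

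## 4. The limit bandwidth sharing network

### 4.1 Limit and prelimit parameters

In the $c$-th open network all speeds are multiplied by $c$, documents arrive at rate $\nu$, and their sizes are distributed as $X^{(c)}$.

**Assumption 1.** *As $c\to\infty$, $X^{(c)}/c\Rightarrow X$ and $\mathbb EX^{(c)}/c\to\mathbb EX<\infty$, where $X$ is positive and non-atomic.*

Put $\rho=\nu\,\mathbb EX$. Let $N^{(c)}(t)$ be the number of documents present and $Y^{(c)}(t)$ the ordered vector of their residual sizes.

In the flow level model $(N^{(\infty)},Y^{(\infty)})$, documents arrive at rate $\nu$ with sizes distributed as $X$. When $n$ are present, each is served at rate $\Lambda(n)/n$. This is the spinning network of a single processor sharing queue with service rate $\Lambda(\cdot)$. By [15, Corollary 6.1] (see also [9, Section 3.3]), it has a stationary distribution in which the number of documents has law
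$$\pi(n)\propto\prod_{l=1}^n\frac{\rho}{\Lambda(l)},\tag{4.1}$$
provided these terms are summable. This law depends on $X$ only through its mean.

As in [15], we compare residual size vectors in the maximum norm, with vectors of different lengths infinitely far apart.

**Proposition 4.1.** *Under Assumption 1, with all networks initially empty, $Y^{(c)}/c\Rightarrow Y^{(\infty)}$ in the Skorohod topology on $[0,T]$, for every $T>0$.*

*Proof.* We follow the argument of [15, Theorem 5.1]. Use the same arrival times for all $c$, and couple the rescaled sizes so that they converge almost surely. By [15, Lemma 6.2], almost surely no two arrival or departure events of the limit coincide, and none occurs at time $T$.

Condition on the arrival times and sizes. Suppose that the time of the $i$-th event and the rescaled residual sizes at that time converge in probability, with $n$ documents present. If $n=0$, the next event is an arrival. Otherwise the packets move as the closed network, at $c$ times its speed, until the next event.

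By Lemma 3.1 and the ergodic theorem, the number of laps in time $t$, divided by $c$, converges in probability to $\Lambda(n)t$. The convergence is uniform over bounded $t$ and over the finitely many initial states. By the cyclic order, each packet makes a share $1/n$ of these laps, to within one lap. So each rescaled residual size decreases asymptotically at rate $\Lambda(n)/n$.

The next event of the limit is unique. Hence the time and type of the next event converge, as does the resulting state. There are finitely many events in $[0,T]$, and a piecewise linear time change matching them completes the proof. ∎

### 4.2 Stationary throughput

Let $Z(t)$ be the mass outside $R$ in the closed network. In this subsection, $C$ denotes constants depending only on $H$.

**Lemma 4.1.** *Allow $D$ to have any speed in $[23/24,1]$, and take a closed path that is $\eta$-regular on $[0,T]$. Suppose the output of $D''$ is $(\lambda,\sigma)$-bounded on $[t_0,T]$, where $\sigma\ge3\eta$ and $\lambda(1+2\epsilon)\le1-\delta$. Then*
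$$Z(t)\le C\sigma/\delta\qquad\text{for}\quad t_0+C(Z(t_0)+\sigma)/\delta\le t\le T.$$

*Proof.* The output of $D'$ is $(1,3\eta)$-bounded. Apply Lemma 3.3 to $M,B,S,G_1,\dots,G_H,P$, in this order. Every input rate is at most $1$. The load is at most $1-\delta$ at $M$ and at most $3/4$ at the other queues. At the start $t$ of each application, the content of the queue is at most
$$Z(t)\le Z(t_0)+(t-t_0)/3+3\eta.$$
So, from some time $t_1\le t_0+C(Z(t_0)+\sigma)/\delta$ onwards, these queues together hold mass at most $C\sigma/\delta$.

It remains to treat $D$. Let $U$ be the mass of the visits to $D$ that packets outside $R$ must complete before returning to $R$. Then $U\le2Z$, and $U$ is at least the content of $D$. A departure from $R$ adds two visits and a departure from $D$ removes one. So, if $D$ is busy throughout $(s,t)$,
$$U(t)\le U(s)-(t-s)/4+9\eta.$$
Hence $D$ empties within time $8Z(t_1)+36\eta$ of $t_1$. Whenever $D$ is empty after $t_1$, we have $U\le C\sigma/\delta$. The display extends this bound over the following busy periods. ∎

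**Theorem 4.1.** *For each $H\ge100$ there is an $\epsilon\in(0,1/72]$ such that, for every $K$ satisfying (2.1), $\Lambda(n)\to1/3$ exponentially fast.*

*Proof.* We show that a set $\{Z\le\theta_0\}$ is much harder to leave than to enter.

**Leaving the set.** Suppose that $Z(0)\le\theta_0$ and that the path is $\eta_0$-regular on $[0,1]$, with $\theta_0$ and $\eta_0$ small. Then $Z\le\theta_0+1/3+3\eta_0<1$ on $[0,1]$, so $R$ is busy throughout.

The input to $D''$ comes from $P$, so it is $(6,3\eta_0)$-bounded. Apply Lemma 3.4 with $\lambda=6$ and $\lambda'=1/3$. The output of $D''$ is then $(18/19,12\eta_0)$-bounded on $[\theta_0+2\eta_0,1]$. Since
$$\tfrac{18}{19}(1+2\epsilon)\le\tfrac{37}{38},$$
Lemma 4.1 gives $Z(1)\le C\eta_0$, provided $C(\theta_0+\eta_0)\le1$.

Choose $\theta_0$ and then $\eta_0$, depending only on $H$, so that $Z(1)\le\theta_0$. By (3.1), from every state with $Z(0)\le\theta_0$ and for all large $n$,
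$$\mathbb P(Z(1)>\theta_0)\le e^{-\kappa n},\tag{4.2}$$
where $\kappa$ depends only on $H$.

**Entering the set.** Let $\tilde{\mathbb P}$ be the law of the network with $D$ slowed to speed $1-3\epsilon$. On a regular path of this network, the output of $D''$ is $(1-3\epsilon,3\eta)$-bounded, whatever the initial state. Also $(1-3\epsilon)(1+2\epsilon)\le1-\epsilon$. Lemma 4.1, with $\eta$ small, gives an integer $T\le C/\epsilon$ such that
$$\tilde{\mathbb P}(Z(T)\le\theta_0)\ge1/2$$
for all initial states and all large $n$.

Generate the services at $D$ by a Poisson clock. The two laws differ only in the rate of this clock. Over the unscaled time $Tn$, their likelihood ratio has second moment $\exp(9\epsilon^2Tn)$ under $\mathbb P$. By the Cauchy–Schwarz inequality, from every initial state,
$$\mathbb P(Z(T)\le\theta_0)\ge\tfrac14e^{-9\epsilon^2Tn}\ge\tfrac14e^{-C\epsilon n}.\tag{4.3}$$

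**Balance.** In stationarity, the events $\{Z(0)>\theta_0\ge Z(T)\}$ and $\{Z(0)\le\theta_0<Z(T)\}$ have the same probability. So (4.2) and (4.3) give
$$\mathbb P(Z(0)>\theta_0)\le4Te^{-(\kappa-C\epsilon)n}.$$
Choose $\epsilon$ with $C\epsilon<\kappa$. The result follows because $3\Lambda(n)$ is the stationary probability that $R$ is busy. ∎

## 5. Waves

Call a state *$\theta$-gathered* if at least a fraction $1-\theta$ of its packets are at $B$. We show that such states recur on regular paths, and that little is transferred in between.

**Proposition 5.1.** *Let $H\ge100$ and $0<\epsilon\le1/72$. There are $\theta,\eta>0$ and a $K$ satisfying (2.1) with the following property. Suppose a path starts in a $\theta$-gathered state with $n\ge1/\eta$ packets and is $\eta$-regular on $[0,H]$. Then it is $\theta$-gathered at some time $\tau\in[(H-15)/2,H]$, and the laps completed by time $\tau$ have mass at most $1+4/H$.*

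We argue by contradiction. Fix $\theta\le1/(2H)$, depending only on $H$, as specified below. If no $K$ and $\eta$ work, there is a sequence of counterexamples with $K\to\infty$ and $\eta\to0$. Throughout this section, $o(1)$ refers to this sequence, and we pass to subsequences freely. The total mass is always $1+o(1)$.

A stream has *rate at most $\lambda$* if it is $(\lambda,o(1))$-bounded. A queue is *clear* on a time interval if its largest content there is $o(1)$. By Lemma 3.3, a clear queue with load at most $3/4$ stays clear and preserves the rates of its streams.

We first show that an overloaded gate holds its packets and then releases them together.

**Lemma 5.1.** *Consider a gate whose first stage has mean service time $a$, and a time $t\le H-4$ at which its later stages hold mass $o(1)$. Let $A(u)$ be the mass at its first stage at time $t$, plus the mass entering in $(t,t+u]$. Suppose that, for constants $\beta>1$ and $0<u_0\le2$,*
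$$aA(u)\ge\min(\beta u,u_0)-o(1),\qquad 0<u\le3.$$
*Then, along a subsequence, $A$ converges pointwise to a function $\bar A$, and there is a $u^*\in[u_0,a]$ with $a\bar A(u^*-)=u^*$ such that:*

*a) For each $u<u^*$, the mass leaving the gate in $(t,t+u]$ is $o(1)$.*

*b) Suppose also that, for all $u<u^*$ close to $u^*$, every queue except $R$ and the gate is clear at time $t+u$. Then, at some time $t+u^*+o(1)$, the stage following the gate holds mass $u^*/a+o(1)$ and $R$ holds mass $1-u^*/a+o(1)$.*

*Proof.* The limit $\bar A$ exists by Helly's selection theorem. Put $f(u)=a\bar A(u-)-u$. Let $u^*$ be the infimum of the $u\in(0,3]$ with $f(u)\le0$, or $3$ if there are none. Then $u^*\ge u_0$.

Fix a small $\gamma>0$. The function $f$ is lower semicontinuous, so it is at least some $2\delta>0$ on $[\gamma,u^*-\gamma]$. The unfinished first-stage work at time $t+u$ is at least $aA(u)-u-o(1)$. As $A$ is monotone, convergence on a fine finite grid shows that this work is eventually at least $\delta$ throughout $[t+\gamma,t+u^*-\gamma]$.

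A packet rejoining the gate in this interval therefore waits at least $\delta$. Once $K\delta>3$, no packet whose first visit ends after $t+\gamma$ can leave by $t+u^*-\gamma$. The other packets have mass at most $\gamma/a+o(1)$. Letting $\gamma\to0$ proves a).

By a), $\bar A(u)\le1$ for $u<u^*$. So $u^*\le a<3$. Monotonicity of $\bar A$ and the definition of $u^*$ now give $f(u^*)=0$.

For b), let $u\uparrow u^*$ sufficiently slowly along the sequence, and put $s=t+u$. At time $s$ the gate holds mass $u^*/a+o(1)$, and all but $o(1)$ of the remaining mass is at $R$. The gate has received work $u^*+o(1)$, counting all visits, and has been busy for time $u^*-o(1)$. So its unfinished work is $o(1)$.

All but $o(1)$ of its further input must first pass through $R$. Hence the input in $(s,s+v]$ is at most $v/3+o(1)$. Since $a<3$, the gate empties by time $s+o(1)$. In this time $R$ and the stage following the gate each serve mass $o(1)$. This proves b). ∎

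**Proof of Proposition 5.1.** We follow the batch round the route in four steps. The first step disposes of the mass $\theta$ whose position is unknown.

**Blocking $S$.** Let $t_B$ be the first time that $B$ is empty. Until then $B$ emits at rate $H$. Its output by time $t$ is at most the initial mass plus the output of $R$, that is, $1+t/3+o(1)$. So eventually
$$1/(2H)<t_B<2/H,$$
and $B$ emits mass between $1-\theta$ and $1+1/H$ by time $t_B$.

Let $t_S$ be the time at which $S$ finishes serving the packets that reached it by $t_B$. These have mass between $1-\theta$ and $1+4/H$. So eventually
$$t_B+1/5<t_S<1/3.$$

On $[0,t_B]$, the input to $S'$ has rate at most $1$ and the input to $S''$ has rate $H$. By Lemma 3.4, the output of $S'$ has rate at most $4/H$ from the time the initial content of $S$ has left until $t_S$. This period contains $[\theta,t_S]$.

Apply Lemma 3.3 to $G_1,\dots,G_H,P,D,M$, in this order. Each receives this stream of rate at most $4/H$. In addition, $P$ receives rate at most $4$ from $S''$, and $D$ receives rate at most $1/3$ from $R$. All loads are below $3/4$. At time $t$ these queues hold mass at most $\theta+5t+o(1)$. So there is a constant $C_1\ge1$, depending only on $H$, such that they are all clear on $[C_1\theta,t_S]$.

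We take $\theta=1/(2HC_1)$, so that $C_1\theta<t_B$. Then $B$ is also clear on $[t_B,t_S]$, and its output there has rate at most $4/H$.

We claim that $R$ is busy on $[t_B,t_S)$. Take $t$ in this interval, and let $s$ be the start of the busy period of $S$ in progress at time $t$. Then $0\le s\le t_B$. So the output of $S$ by time $t$ is at least
$$Hs+4(t-s)-o(1)\ge4t-o(1).$$
At most $\theta+4t/H+o(1)$ of this comes from $S'$. The rest has reached $R$, up to $o(1)$, because $P$ is clear. So $R$ holds mass at least
$$(4-4/H-1/3)t-\theta-o(1)>0,$$
as claimed.

Since $D$ is clear, $S'$ receives mass $(t-s)/3+o(1)$ in each $(s,t]\subset(t_B,t_S]$. Therefore, at time $t_S$:

* stage $S'$ holds mass $x+o(1)$, for some $x\ge1/15$;
* stage $S''$ holds mass at most $2/H\le x/2$;
* every queue except $R$ and $S$ is clear.

The laps completed so far have mass at most $\theta+1+1/H$.

**Forming a new batch.** Apply Lemma 3.4 to the arrivals at $S$ in $(t_B,t_S]$, with $\lambda=4/H$ and $\lambda'=1/3$. While these packets are served, the output of $S''$ has rate at most $48/H<1$. So $G_1$ receives mass at least $\min(3u,x)-o(1)$ in $(t_S,t_S+u]$. Lemma 5.1 applies with $a=1/2$ and $u_0=x/2$.

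We check the hypothesis of part b). By part a), the stages from $G_2$ to $B$ carry mass $o(1)$ up to any time $t_S+u$ with $u<u^*$. During this period $D$ and $P$ stay clear, and the total input to $S$ has rate at most $1/3$. So $S$ empties within time
$$\frac{3x/2}{4-1/3}+o(1)=\frac{9x}{22}+o(1)<\frac x2\le u^*,$$
and it then stays clear.

Thus b) applies. We reach a state with mass $x_1+o(1)$ at the first stage of $G_2$ and mass $1-x_1+o(1)$ at $R$, where $x_1=2u^*\ge1/15$. This step completes laps of mass at most $2/H+o(1)$.

**Emptying $R$.** Let $2\le h\le H$. Suppose the first stage of $G_h$ holds mass $x_{h-1}+o(1)$ and $R$ holds mass $1-x_{h-1}+o(1)$. Lemma 5.1 applies with $u_0=x_{h-1}/2$.

For $u<u^*$, the stages after $G_h$, up to $P''$, carry mass $o(1)$. So $R$ receives mass $o(1)$, and $D,S,G_1,\dots,G_{h-1}$ stay clear. Hence b) applies, and
$$\bar A(u)=\min(1,\,x_{h-1}+u/3),\qquad u<u^*.$$
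The mass passed to the next stage is $x_h=2u^*=\min(1,x_{h-1}+x_h/6)$. That is,
$$x_h=\min(1,\,6x_{h-1}/5).$$

Since $(6/5)^{15}>15$, we have $x_h=1$ for $h\ge16$. Each of these last $H-15$ gates holds the batch for time $1/2+o(1)$. We arrive at a time $t$ at which stage $P'$ holds mass $1-o(1)$.

**Overloading $M$.** Call the packets at $P'$ at time $t$ the batch. Until the whole batch has left $P$, that queue serves no later arrival. In this period, therefore, $R$ and $D'$ receive mass $o(1)$. So all but $o(1)$ of the mass that $D$ serves from time $t$, up to the last packet of the batch, belongs to the batch.

As $P$ supplies the batch at rate $6$, queue $D$ is idle for time $o(1)$ before finishing it. Hence $M$ receives mass at least $\min(u,1)-o(1)$ in $(t,t+u]$.

Lemma 5.1 applies with $a=\beta=u_0=1+\epsilon$, and so $u^*=1+\epsilon$. For $1<u<u^*$, the gate $M$ holds mass $1-o(1)$ at time $t+u$. By b), there is a time $\tau=t+1+\epsilon+o(1)$ at which $B$ holds mass $1-o(1)$.

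Eventually this state is $\theta$-gathered, and $(H-15)/2<\tau<H/2+2$. The last two steps complete laps of mass $o(1)$. So the total mass of laps is at most $1+\theta+3/H+o(1)<1+4/H$. This contradicts the choice of the sequence. ∎

## 6. Transience of the open queueing networks

### 6.1 Theorem and proof

A wave has throughput at most
$$\rho_H:=\frac{2(1+4/H)}{H-15}\le\Big(1+\frac{42}H\Big)\Lambda(1),$$
where the inequality follows from (2.2) and $H\ge100$. Let $p_c$ be the probability that the $c$-th network never empties again after a document arrives to find it empty.

**Theorem 6.1.** *For each $H\ge100$ there are $\epsilon$ and $K$ such that the network of Section 2 has the following properties, for all arrival rates and all document sizes satisfying Assumption 1.*

*a) Started empty, the networks converge on bounded time intervals to a spinning network. This limit has the insensitive stationary distribution (4.1) whenever $\rho<1/3$.*

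*b) If $\rho>\rho_H$, there is an $\alpha_1<\infty$ such that $p_c\ge c^{-\alpha_1}$ for all large $c$. For these $c$ the network is transient, and $\liminf_{t\to\infty}N^{(c)}(t)/t>0$ with positive probability.*

*c) If $\rho<\Lambda(1)$, the $c$-th network is positive recurrent for all large $c$.*

*d) If $\rho<1/3$ and $X^{(c)}$ is geometric with mean $c\,\mathbb EX$, there is an $\alpha_2>0$ such that $p_c\le c^{-\alpha_2}$ for all large $c$.*

*Proof.* Take $\epsilon$ from Theorem 4.1, and then $\theta$, $\eta$ and $K$ from Proposition 5.1. Part a) follows from Proposition 4.1 and Theorem 4.1. Part c) is Lemma 3.2.

For b) and d) we slow time by the factor $c$. The speeds are then those of Section 2, and documents arrive at rate $\nu/c$. We no longer measure time or packets in units of $n$. Constants may depend on the network and the traffic, but not on $c$, and we take $c$ large throughout.

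The first four steps below prove b), and the last proves d).

**Choice of constants.** Choose $0<x_0<L$ and $\Delta>0$ with
$$\mathbb P(X>x_0)>1/2,\qquad \nu\,\mathbb E[X\wedge L]=\rho_H+2\Delta.$$
Put
$$\delta=\frac{\min(x_0/4,\Delta)}{L},\qquad\gamma=\frac{\eta}{3(1+1/\delta)}.$$
As $X$ is non-atomic, we can choose $L'$ with $0<\mathbb P(X>L')<\gamma/(4+4\nu)$. Call a document *long* if its size exceeds $L'c$. Non-atomicity also gives
$$h_c:=\frac{\max_j\mathbb P(X^{(c)}=j)}{\mathbb P(X^{(c)}>L'c)}\longrightarrow0.$$
Let $n=\lceil b\log c\rceil$, where $b$ is chosen below.

**Starting a wave.** Begin with an arrival to the empty network. Require that the first $n$ documents have sizes above $x_0c$. For $i=1,\dots,n-1$, require also that:

* the gap between arrivals $i$ and $i+1$ is at most $x_0ci/(4n)$;
* the rate $1/3$ Poisson clock generating services at $R$ rings at most $x_0ci/(4n)$ times in this gap.

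Given the gaps, each requirement on the clock holds independently with probability at least $2/3$, by Markov's inequality. So all the requirements hold with probability at least
$$3^{-n}\prod_{i=1}^{n-1}\big(1-e^{-\nu x_0i/(4n)}\big)\ge e^{-Cn}.$$

In gap $i$ the $i$ packets pass $R$ in cyclic order, so each is served there at most $x_0c/(4n)+1$ times. Hence no packet makes more than $x_0c/4+n$ laps by the $n$-th arrival, and no document departs.

Next require that no document arrives, and that $B$ completes no service, until all packets are at $B$. This takes at most $k^*n$ transitions, each of conditional probability bounded away from zero. Each packet completes at most one more lap.

Thus, with probability at least $e^{-Cn}$, we reach a state with $n$ documents, all at $B$, each having made at most $x_0c/2$ laps. We condition on this event and its history, and call the current time $0$. The $n$ sizes are then independent, each with the law of $X^{(c)}$ given $X^{(c)}>x_0c$. As $n=O(\log c)$, it suffices to prove that, with conditional probability tending to one, the network never empties and grows linearly.

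**Exceptional events.** Let $\mathcal E$ be the event that both of the following hold for all $t\ge0$:

* the sizes of the documents arriving in $(0,t]$, each truncated at $Lc$, sum to at least $(\rho_H+\Delta)t-x_0cn/4$;
* at most $\gamma(n+t/c)$ of these documents and the initial ones are long.

In units of $c$ for both time and size, the sum is a compound Poisson process with jumps at most $L$ and drift tending to $\rho_H+2\Delta$. In the same units, long documents arrive at rate at most $\gamma/4$. Each initial document is long with probability at most $\gamma/2$. Exponential maximal inequalities give $\mathbb P(\mathcal E)\to1$.

Set $\tau_0=0$, and let $N_i$ be the number of documents at time $\tau_i$. Let $\tau_{i+1}$ be the first time from $\tau_i+(H-15)N_i/2$ onwards at which the state is $\theta$-gathered. Let $\mathcal F_i$ be the event that $\tau_i<\infty$, that $N_i\ge\delta(n+i/c)$, and that at least one of the following occurs after $\tau_i$:

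1. (R1) fails for the restarted path, with population $N_i$ and $T=H$.
2. More than $\eta N_i/3$ documents arrive within time $HN_i$.
3. More than $\eta N_i/3$ of the next $(H+2)N_i$ laps are final laps of documents that are not long.

We use the filtration in which a document's size is revealed only on its departure. In this filtration, each lap is a final lap of the kind in item 3 with conditional probability at most $h_c$. So that count is dominated by a binomial variable with parameters $(H+2)N_i$ and $h_c$. The count in item 2 is Poisson with mean $\nu HN_i/c$.

By Chernoff's bound and (3.1), each item has conditional probability at most $e^{-\kappa N_i}$, for some $\kappa>0$ independent of $b$ and $c$. Taking $b=2/(\kappa\delta)$, we obtain
$$\sum_{i\ge0}\mathbb P(\mathcal F_i)\le\frac{3e^{-\kappa\delta n}}{1-e^{-\kappa\delta/c}}=O(1/c).$$

**Induction over waves.** Suppose that $\mathcal E$ occurs and no $\mathcal F_i$ does. We show by induction that $i\le\tau_i<\infty$, and that at most $\rho_H\tau_i$ laps are completed in $(0,\tau_i]$. This is clear for $i=0$.

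Let $V(t)$ be the sum, over the documents present, of
$$\big(\min(\text{size},Lc)-\text{laps completed}\big)^+.$$
Then $V(0)\ge x_0cn/2$, and each lap lowers $V$ by at most one. The induction hypothesis and $\mathcal E$ give $V(\tau_i)\ge x_0cn/4+\Delta\tau_i$. Each document contributes at most $Lc$ to $V$, so
$$N_i\ge\delta(n+\tau_i/c).\tag{6.1}$$
As $\tau_i\ge i$ and $\mathcal F_i$ does not occur, none of items 1–3 occurs.

By (6.1) and $\mathcal E$, the number of long documents seen by time $\tau_i+HN_i$ is at most
$$\gamma(N_i/\delta+HN_i/c)\le\eta N_i/3.$$
By (R1), at most $(H+2)N_i$ laps are completed in $(\tau_i,\tau_i+HN_i]$. So this interval contains at most $\eta N_i$ arrivals and departures, and the restarted path is $\eta$-regular.

Proposition 5.1 now gives $\tau_{i+1}\le\tau_i+HN_i$. It also bounds the number of laps in $(\tau_i,\tau_{i+1}]$ by
$$(1+4/H)N_i\le\rho_H(\tau_{i+1}-\tau_i).$$
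This completes the induction.

For $t\in[\tau_i,\tau_{i+1}]$, the number of documents is at least
$$(1-\eta)N_i\ge\frac{1-\eta}{1+1/\delta}\,(n+t/c).$$
So the network never empties and grows linearly. This proves b).

**Geometric sizes.** Put $\mu=1/\mathbb EX$. Each lap is now final with probability $\mu/c$, independently of the past.

From any state with $m$ packets, the closed network can collect all its packets at $R$ in at most $k^*m$ transitions, by completing no service at $R$. Each of these transitions has conditional probability at least $1/2$. So the mean time to reach this state is at most $e^{Cm}$.

Let $\psi(q)$ be the expected integral, from state $q$ until that time, of the lap rate minus $\Lambda(m)$. After enlarging $C$, we have $|\psi|\le e^{Cm}$. The function $\psi$ solves Poisson's equation. So, if $Q(t)$ is the state and $J(t)$ counts laps, then
$$J(t)-\Lambda(m)t+\psi(Q(t))$$
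is a martingale.

Stop this martingale at the time $\xi$ of the next arrival or departure. That event is a departure with probability $p^-=(\mu/c)\,\mathbb EJ(\xi)$, and an arrival with probability $p^+=(\nu/c)\,\mathbb E\xi$. Hence
$$p^-=\frac{\Lambda(m)}\rho\,p^++O(e^{Cm}/c).$$

Fix $\rho'\in(\rho,1/3)$, and let $m_c=\lfloor(\log c)/(2C)\rfloor$. For $1\le m\le m_c$ and large $c$, we obtain $p^-/p^+\ge\Lambda(m)/\rho'$ from every state. A busy period that never reaches $m_c$ documents ends almost surely. Comparison with a birth and death chain therefore gives
$$p_c\le\prod_{l=1}^{m_c-1}\frac{\rho'}{\Lambda(l)}.$$
Since $\Lambda(l)\to1/3>\rho'$, this is at most $c^{-\alpha_2}$ for some $\alpha_2>0$. ∎

### 6.2 Consequences for the flow level approximation

**Corollary 6.1.** *Take the network of Theorem 6.1, under Assumption 1, with $\rho_H<\rho<1/3$. For large $c$ the $c$-th network has no stationary distribution. Moreover, if all networks start empty and $T_c\ge c^{\alpha_1+1}$, then*
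$$\lim_{c\to\infty}\frac1{T_c}\int_0^{T_c}\mathbb P(N^{(c)}(t)=0)\,dt=0,\qquad \lim_{c\to\infty}\frac1{T_c}\int_0^{T_c}\mathbb P(N^{(\infty)}(t)=0)\,dt>0.$$

*Proof.* A stationary distribution would give positive mass to the empty state, which is transient. The number of idle periods is geometric with mean $1/p_c$. So the expected total time spent empty is at most $c^{\alpha_1}/\nu$, which gives the first limit.

The flow level model regenerates when empty, and its stationary distribution has $\pi(0)>0$. So its cycles have finite mean length. The renewal reward theorem gives the second limit. ∎

**Remark 1.** Suppose we equalise the mean service times within each gate, keeping their sum. No load changes, but the network now belongs to the class of [15], and it is positive recurrent for large $c$ whenever $\rho<1/3$. The same holds for a single processor sharing queue with service rate $\Lambda(\cdot)$, whose flow level limit is *identical* to ours. So no condition on the flow level limit alone can characterise the stability of the prelimit networks.

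**Remark 2.** The ratio $K^2$ of the two mean packet sizes is large, and our proof gives no explicit value for it. We do not know whether the same separation is possible with a ratio close to one.
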